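# The network factor χ/log χ for decentralized conditional gradient methods on independent random graphs with clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks whose graphs are drawn independently from one distribution, where every graph has a nonnegative doubly stochastic matrix with spectral gap at least $1/\chi$. We prove that a message passes between any two sets containing a fixed fraction of the nodes in $O(\chi/\log\chi)$ rounds on average, and that this order is attained. If the distribution is supported on at most $M$ graphs, the sharp order is $\min\{\sqrt{M\chi},\chi/\log\chi\}$. For data stored in large, permanently connected clusters of small diameter, this determines the communication complexity of linear-span methods, and a conditional gradient method attains it. Deterministic graph sequences can require a factor of order $\chi$ on the same class of problems.

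## Introduction

The conditional gradient method [1, 2] minimizes a smooth convex function $f$ over a compact convex set $D$. It accesses $D$ only through a linear minimization oracle (LMO).

> **Algorithm 1. Conditional gradient method**
>
> **Input:** $x_0\in D$. For $t=0,1,\dots$:
> 1. Find $v_t\in\arg\min_{v\in D}\langle\nabla f(x_t),v\rangle$.
> 2. Set $x_{t+1}=x_t+\frac{2}{t+2}(v_t-x_t)$.

If $f$ is $L$-smooth and $D$ has diameter $\rho$, accuracy $\varepsilon\le L\rho^2$ takes $O(L\rho^2/\varepsilon)$ iterations. The deterministic sliding method of Lan and Zhou [3] reaches the same accuracy with $O(\sqrt{L\rho^2/\varepsilon})$ gradients and $O(L\rho^2/\varepsilon)$ LMO calls.

Wai et al. [4] gave a decentralized form of Algorithm 1, and Vedernikov, Rogozin and Gasnikov [5] extended it to changing graphs. Let $\lambda$ be the contraction factor of the communication matrices and put $\chi=1/(1-\lambda)$. The communication bound in [5] is $O(\chi L\rho^2/\varepsilon)$, both for deterministic and for random sequences of graphs. We ask whether these two regimes really have the same network factor when each sampled graph satisfies the deterministic assumption.

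For strongly convex problems the optimal factor is $\sqrt\chi$ on a fixed graph [6] and $\chi$ on arbitrary sequences [7]. Lower bounds for slowly changing deterministic sequences appear in [8, 9]. Faster consensus is known when the matrices fluctuate little around their mean [9], when they change slowly or rarely [10], and for pairwise randomized gossip [11]. In the study of flooding, the bounds of [12] use the expansion of each graph separately, while [13] shows that random perturbations can speed up an adversarial sequence. To our knowledge, no earlier bound improves on the order $\chi$ using independence alone.

We show that independence always gains a logarithm for communication between large sets, and that in the worst case it gains no more. Put
$$
\Phi=\Phi(\chi,M)=\min\Big\{\sqrt{M\chi},\ \frac{\chi}{\ln\chi}\Big\},
$$
where $M\le\infty$ bounds the number of graphs in the support of the distribution.

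- Between two sets that each contain a fixed fraction of the nodes, the first message arrives in $O(\Phi)$ rounds on average. This holds for every network size and every dependence between the links of one round (Theorem 1).
- For every $M$ and every large $\chi$, the order $\Phi$ is attained by bounded-degree graphs with Metropolis weights (Theorem 2).
- For clustered data, as defined in Assumption 2, the worst-case communication complexity of linear-span methods is $\Theta(\Phi\sqrt{L\rho^2/\varepsilon})$ for large $\chi$ and small $\varepsilon$. It is attained with $O(L\rho^2/\varepsilon)$ LMO calls per node (Corollaries 1 and 2).

The dependence on $\varepsilon$ comes from [3]. The contribution here is the network factor. The constants are large, so the logarithmic gain is an asymptotic statement.

## 1. Decentralized optimization

### 1.1. Problem statement

Let $V$ be a set of $N$ nodes. In round $t=1,2,\dots$ they exchange messages along the edges of an undirected graph $G^t=(V,E^t)$. The problem is
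$$
\min_{x\in D} f(x)=\frac1N\sum_{i\in V}f_i(x),
$$
where only node $i$ can evaluate $\nabla f_i$. An *$\varepsilon$-solution* is a point $x\in D$ with $f(x)-\min_Df\le\varepsilon$. Norms are Euclidean, and $\chi\ge2$ throughout.

**Assumption 1.** The set $D\subset\mathbb R^d$ is convex and compact, contains the starting point $0$, and has diameter at most $\rho$. Each $f_i$ is convex and $L$-smooth.

A link is *permanent* if it is present in every round. A *cluster* is a set of nodes whose internal permanent links form a connected graph of diameter at most $\sqrt\chi$.

**Assumption 2.** There are disjoint clusters $A_1,\dots,A_K$, each with at least $\alpha N$ nodes, such that $f_i\equiv0$ outside their union.

Thus the data lie in $K\le1/\alpha$ well-connected sites, and the remaining nodes act as relays. Functions within a cluster may differ.

Our lower bound concerns *linear-span methods*, as in [6, 7]. The memory of each node is a subspace of $\mathbb R^d$, initially $\{0\}$. Between rounds, node $i$ may repeatedly take a vector $x$ from its memory and add $\nabla f_i(x)$ or the LMO answer for $x$. The LMO answer for $0$ is $0$. In a round, each node receives the memories of its neighbours. Outputs are taken from memory. A method may be randomized and may know the whole graph sequence in advance.

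### 1.2. Communication matrix

Call a graph *$\chi$-admissible* if there is a matrix $W$ with nonnegative entries such that:

1. $W_{ij}=0$ whenever $i\ne j$ are not adjacent;
2. $W\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W=\mathbf 1^\top$;
3. $\|W-\frac1N\mathbf 1\mathbf 1^\top\|\le1-1/\chi$.

These are the conditions of [5, Assumption 1] with nonnegative weights. The Metropolis matrix has weight $1/(1+\max\{\deg i,\deg j\})$ on each edge $\{i,j\}$, and its diagonal makes the row sums equal to one.

**Assumption 3.** The graphs $G^t$ are independent with a common law $\mu$. The support of $\mu$ consists of at most $M$ graphs, each of which is $\chi$-admissible.

The value $M=\infty$ places no restriction on the support.

A *journey* is a sequence of nodes $v_s,\dots,v_t$ such that, for each $s<k\le t$, either $v_k=v_{k-1}$ or $\{v_{k-1},v_k\}\in E^k$. For disjoint $A,B\subset V$, the *crossing time* $\tau(A,B)$ is the least $t$ for which some journey has $v_0\in A$ and $v_t\in B$.

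### 1.3. Construction of the algorithm

In each cluster, fix a leader and a shortest-path tree of permanent links rooted at it. The leaders run identical copies of the sliding method [3]. They obtain its gradients by exchanging numbered reports.

> **Algorithm 2. Conditional gradient sliding with relayed gradients**
>
> Every node keeps, for each cluster, the two highest-numbered reports it has seen. It sends them to its neighbours in every round.
>
> When the sliding method requests its $q$-th gradient, at a point $x_q$, the leader of $A_k$ does the following.
> 1. It sends $x_q$ down its tree and collects $g_{k,q}=\sum_{i\in A_k}\nabla f_i(x_q)$.
> 2. It issues the report $(k,q,g_{k,q})$.
> 3. It waits for all $K$ reports with number $q$.
> 4. It resumes the sliding method with $\nabla f(x_q)=\frac1N\sum_l g_{l,q}$.
>
> On termination, each leader sends the result down its tree.

Each message contains $O(K)$ vectors. The nodes need not know $\mu$ or $\chi$.

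## 2. Theoretical estimates

### 2.1. Upper bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumption 3, any disjoint sets $A,B$ with $|A|,|B|\ge\alpha N$ satisfy*
$$
\mathbb E\,\tau(A,B)\le \frac C\alpha\,\Phi(\chi,M).
$$

The proof sends tokens along a flow from $A$ to $B$. One token beats the time $\chi$ by a logarithmic factor with probability at least of order $\chi^{-1/10}$. We then show that about $\chi^{1/5}$ independent tokens can share one graph sequence, because they rarely need the same round.

Fix any $R\ge2\chi/\alpha$ and put $b=N(\mathbf 1_A/|A|-\mathbf 1_B/|B|)$. Below, $G$ ranges over the support of $\mu$, which is finite.

**Lemma 1.** *For each $G$ there are numbers $\varphi_G(u,v)\ge0$, nonzero only on edges of $G$, such that $\varphi_G(u):=\sum_v\varphi_G(u,v)$ satisfies*
$$
\varphi_G(u)=b_u+\sum_v\varphi_G(v,u),\qquad \frac1N\sum_u\varphi_G(u)^2\le R. \tag{2.1}
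$$

*Proof.* Let $W$ be the matrix of $G$, and let $S=(W+W^\top)/2$. On $\mathbf 1^\perp$ the eigenvalues of $I-S$ are at least $1/\chi$. Since $b\perp\mathbf 1$, there is $g\perp\mathbf 1$ with $(I-S)g=b$.

Put $\varphi_G(u,v)=S_{uv}(g_u-g_v)_+$. The equation for $g$ is the first relation in (2.1). The rows of $S$ are probability vectors, so Cauchy–Schwarz gives
$$
\sum_u\varphi_G(u)^2\le\sum_{u,v}S_{uv}(g_u-g_v)_+^2=g^\top(I-S)g\le\chi\|b\|^2\le\frac{2\chi N}{\alpha}.\qquad\square
$$

Turning a flow into a random path is a classical device [14]. Here each step also carries a random level. Write $\bar\varphi=\sum_G\mu(G)\varphi_G$ and
$$
p(u,z)=\mu\{G:\varphi_G(u)>z\},\qquad z\ge0.
$$
Then
$$
\int p(u,z)\,dz=\bar\varphi(u),\qquad \frac1N\sum_u\int z\,p(u,z)\,dz\le\frac R2. \tag{2.2}
$$
All integrals in $z$ are over the set where $p(u,z)>0$.

A *route* starts at a uniform node of $A$ and stops on entering $B$. On arrival at $u\notin B$ it proceeds as follows.

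1. It draws a level $z$ with density $p(u,z)/\bar\varphi(u)$. The pair $(u,z)$ is its *state*.
2. It draws $G$ from $\mu$ conditioned on $\varphi_G(u)>z$.
3. It makes a *$G$-move*, going to $v$ with probability $\varphi_G(u,v)/\varphi_G(u)$.

**Lemma 2.** *The route reaches $B$ almost surely. For every measurable $\psi\ge0$, its states $(u_k,z_k)$ satisfy*
$$
\mathbb E\sum_k\psi(u_k,z_k)\le\frac1N\sum_u\int p(u,z)\,\psi(u,z)\,dz. \tag{2.3}
$$
*Moreover, $\mathbb E\,\tau(A,B)\le\sqrt{MR}$.*

*Proof.* Integrating over $z$ shows that a step from $u$ leads to $v$ with probability $\bar\varphi(u,v)/\bar\varphi(u)$.

Let $\nu_k(u)$ be the expected number of visits to $u\notin B$ among the first $k$ positions, so $\nu_0=0$. If $\nu_k\le\bar\varphi/N$, then (2.1) gives
$$
\nu_{k+1}(u)\le\frac{b_u}{N}+\frac1N\sum_{v\notin B}\bar\varphi(v,u)\le\frac{\bar\varphi(u)}N.
$$
By induction, the expected total number of visits is at most $\bar\varphi(u)/N$. In particular the route never visits a node outside $B$ with $\bar\varphi(u)=0$, so it is well defined. Its expected length is finite, and (2.3) follows.

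A route can be run on the actual sequence. In state $(u,z)$, wait for the next round $t$ with $\varphi_{G^t}(u)>z$, and make a $G^t$-move. The mean wait is $1/p(u,z)$. By (2.3) and (2.1),
$$
\mathbb E\,\tau(A,B)\le\frac1N\sum_u\max_G\varphi_G(u)
\le\Big(\frac1N\sum_u\sum_G\varphi_G(u)^2\Big)^{1/2}\le\sqrt{MR}.\qquad\square
$$

For the logarithmic bound, assume also that $R\ge e^{40}$. Set
$$
\Lambda=\frac{\ln R}{10}\ge4,\qquad n=\lceil e^{2\Lambda}\rceil,\qquad
\theta=\frac{\Lambda^2}{4R},\qquad z_*=\frac1{n\theta},\qquad H=\frac{\Lambda+3}{\theta}.
$$
Let $a(z)=1/(2n)$ for $z\le z_*$ and $a(z)=1/2$ for $z>z_*$.

A *free token* follows a route in continuous time. It is released at an independent uniform time in $[0,H]$. In state $(u,z)$ it makes a $G$-move at rate $\mu(G)a(z)$, for each $G$ with $\varphi_G(u)>z$. Its holding time is therefore exponential with rate $a(z)p(u,z)$. We say that the token *claims* $G$ while its state satisfies $z_*<z<\varphi_G(u)$.

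**Lemma 3.** *A free token reaches $B$ by time $2H$ with probability at least $e^{-\Lambda-3}$. For each fixed $G$ and each fixed time, it claims $G$ with probability at most $n\Lambda^2/(8H)$.*

*Proof.* Let $\sigma$ be the time from release to arrival. Given the route, the expectation of $e^{-\theta\sigma}$ is the product of $(1+\theta/(ap))^{-1}$ over its states. Jensen's inequality and (2.3) give
$$
-\ln\mathbb E e^{-\theta\sigma}\le\frac1N\sum_u\int p(u,z)\ln\Big(1+\frac{\theta}{a(z)p(u,z)}\Big)dz.
$$
For $z\le z_*$ the integrand is at most $2n\theta$, so these levels contribute at most $2$.

For $z>z_*$ we use
$$
p\ln(1+2\theta/p)\le yp+2\theta e^{-y}\qquad(y\ge0).
$$
This follows from $\ln x\le x-1$ at $x=e^{-y}(1+2\theta/p)$. Take $y=\Lambda z/R$. By (2.2), these levels contribute at most $\Lambda/2+2\theta R/\Lambda=\Lambda$. Hence
$$
\mathbb P(\sigma\le H)\ge\mathbb Ee^{-\theta\sigma}-e^{-\theta H}
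\ge e^{-\Lambda-2}-e^{-\Lambda-3}\ge e^{-\Lambda-3}.
$$

Next apply (2.3) with $\psi=(2/p)\,\mathbf 1\{z_*<z<\varphi_G(u)\}$. The expected total time spent claiming $G$ is at most
$$
\frac2N\sum_u(\varphi_G(u)-z_*)_+\le\frac2N\sum_u\frac{\varphi_G(u)^2}{4z_*}
\le\frac R{2z_*}=\frac{n\Lambda^2}8.
$$
This step uses (2.1) for the individual graph $G$. Averaging over the release time, whose density is $1/H$, proves the second assertion. $\square$

**Lemma 4.** *If $R\ge\max\{2\chi/\alpha,e^{40}\}$, then $\mathbb P(\tau(A,B)\le8H)\ge1/2$.*

*Proof.* Run $n$ independent free tokens. By Lemma 3, the probability that none arrives by time $2H$ is at most $\exp(-e^{\Lambda-3})<1/8$.

Let $k_G$ be the number of tokens currently claiming $G$. The total rate of $G$-moves is $\mu(G)r_G$, where
$$
r_G=\sum_{j:\ \varphi_G(u_j)>z_j}a(z_j)\le\frac{1+k_G}2.
$$
Here $j$ ranges over the tokens in transit, and $(u_j,z_j)$ are their states.

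Call a $G$-move a *conflict* if $k_G\ge2$ just before it. In that case $r_G\le k_G(k_G-1)$. By independence and Lemma 3, the expected number of conflicts up to time $2H$ is at most
$$
2H\,n^2\Big(\frac{n\Lambda^2}{8H}\Big)^2=\frac{n^4\Lambda^4}{32H}
\le\frac{\Lambda^5e^{-2\Lambda}}8<\frac18.
$$
We used $n\le2e^{2\Lambda}$, $H\ge4R/\Lambda$, $R=e^{10\Lambda}$ and $\Lambda\ge4$.

Now define a second system, driven by the actual graphs. Place the rounds at the points of an independent Poisson process of rate one, and release $n$ tokens as before. In a round with graph $G$, do nothing if $k_G\ge2$. Otherwise $r_G\le1$, and we select at most one token: each token with $\varphi_G(u_j)>z_j$ is selected with probability $a(z_j)$. The selected token makes a $G$-move. Every token of this system follows a journey.

Given the release times, both systems are Markov jump processes. Their rates are the same, except that conflicts are deleted in the second one. They can therefore be coupled to agree until the first conflict of the free system.

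Consequently, with probability at least $3/4$, some journey reaches $B$ by time $2H$. By Markov's inequality, with probability at least $3/4$ at most $8H$ rounds have occurred by then. $\square$

*Proof of Theorem 1.* Lemma 2 with $R=2\chi/\alpha$ gives the bound $\sqrt{2M\chi/\alpha}$.

Now take $R=\max\{2\chi/\alpha,e^{40}\}$ and apply Lemma 4 to consecutive blocks of $\lfloor8H\rfloor$ rounds. The blocks are independent, and a journey may wait in $A$. Hence
$$
\mathbb E\,\tau(A,B)\le16H=O\Big(\frac R{\ln R}\Big)=O\Big(\frac{\chi}{\alpha\ln\chi}\Big).\qquad\square
$$

**Corollary 1.** *Let Assumptions 1–3 hold and let $0<\varepsilon\le L\rho^2$. Algorithm 2 delivers a common $\varepsilon$-solution to all cluster nodes. Its number of rounds and its number of LMO calls per node satisfy*
$$
\mathbb E\,N_{comm}=O\Big(\alpha^{-3}\,\Phi\sqrt{\frac{L\rho^2}\varepsilon}\Big),\qquad
N_{orcl}=O\Big(\frac{L\rho^2}\varepsilon\Big).
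$$

*Proof.* A report numbered $q+2$ is issued only after every leader has issued report $q+1$. By then every leader has used all reports numbered $q$. So no report is discarded while it is still needed.

Consider the round at which the last leader starts request $q$. It is a stopping time. Within $3\sqrt\chi$ further rounds, each report numbered $q$ has spread through its own cluster. By Theorem 1, summed over pairs of clusters, each report reaches every other cluster in at most $K^2C\Phi/\alpha$ further rounds on average. It reaches the leaders within $\sqrt\chi$ more rounds.

Since $\sqrt\chi\le\Phi$ and $K\le1/\alpha$, one exact gradient costs $O(\alpha^{-3}\Phi)$ rounds on average. The bounds of [3] quoted in the Introduction finish the proof. $\square$

### 2.2. Lower bound

**Theorem 2.** *There are absolute positive constants $c_1,C_1,\Delta,\chi_0$ with the following property. For every $\chi\ge\chi_0$ and $1\le M\le\infty$, there is a law $\mu$ satisfying Assumption 3 with Metropolis weights such that:*

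1. *all degrees are at most $\Delta$, and $N\le\chi^{C_1\ln\ln\chi}$;*
2. *there are disjoint clusters $A,B$ with $|A|=|B|\ge N/3$;*
3. *for some integer $T_0\in[c_1\Phi,\chi]$,*
$$
\mathbb P\big(\min\{\tau(A,B),\tau(B,A)\}<T_0\big)\le1/\chi.
$$

The basic piece is a bundle of $m$ parallel paths of length $h$, one of which is open in each round. For $h$ of order $\log\chi$, even the luckiest path takes order $mh$ rounds to traverse. The piece contributes order $mh^2$ to the inverse spectral gap. The vertices of the closed paths must stay connected without creating shortcuts, so we attach them by smaller copies of the same construction.

**Parameters.** Let $c\in(0,1)$ be a small absolute constant, fixed in Lemma 5, and let $\chi$ be large in terms of $c$.

Suppose first that $M\ge8$. Let $h$ be a power of two in $[4\log_2\chi,\,8\log_2\chi]$. Let $m\ge8$ be the largest power of two not exceeding $\min\{M,c\chi/h^2\}$. Put
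$$
T_1=\frac{mh}8,\qquad s_0=\Big\lfloor\sqrt{\frac{c\chi}{mh^2}}\Big\rfloor\ge1,\qquad T_0=s_0T_1.
$$
For $j\ge1$ put $s_j=2^{2^{j-1}+1}$ and $T_{j+1}=T_j/s_j$. Induction gives $s_jT_j=2^{3-j}T_1$.

Let $J$ be the first $j\ge1$ with $T_j<hs_j$. Then $J=O(\ln\ln\chi)$. For $0\le j<J$ we have $T_{j+1}\ge h$, so $m_j=8T_{j+1}/h$ is a power of two dividing $m$.

Set $\ell_j=hs_j$ for $j<J$, and $\ell_J=T_J$. Then $\ell_0T_0\le c\chi/8$, and $\ell_jT_j\le2^{-j}mh^2\le2^{-j}c\chi$ for $1\le j\le J$. Also $T_0\ge\sqrt{cm\chi}/16$. Thus, with $c_1$ depending only on $c$,
$$
\sum_{j=0}^J\ell_jT_j\le2c\chi,\qquad c_1\Phi\le T_0\le\chi. \tag{2.4}
$$

If $M<8$, take $J=0$, $m=1$ and $\ell_0=T_0=\lfloor\sqrt{c\chi}\rfloor$. Then (2.4) holds as well.

**Cables.** A *cable* is a weighted graph with a left end and a right end, defined recursively.

A cable of level $J$ is a path of $T_J$ edges of weight $w_J=1$. All its vertices are called *junctions*.

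Let $U_{j+1}$ be the total edge weight of a cable of level $j+1$. A cable of level $j<J$ has $s_j+1$ junctions in a row, the first and last being its ends. Between consecutive junctions lies a *cell*, consisting of:

- $m_j$ internally disjoint paths between the two junctions, called *lanes* and numbered from $0$, each with $h$ edges of weight $w_j=U_{j+1}$;
- for each inner vertex $v$ of each lane, a new cable of level $j+1$ whose right end is $v$ and whose left end is the left junction of the cell.

For $j<J$ we have $U_j\le2s_jm_jh\,w_j=16T_jw_j$. Since $U_J=T_J$,
$$
U_j\le16\,T_jw_j\qquad(0\le j\le J). \tag{2.5}
$$

Take one cable of level $0$, with left end $o$. Give each of its two ends mass $\pi=2U_0$. Give every other vertex $v$ mass $\pi(v)$ equal to the total weight of its incident edges. The total mass is at most $6U_0$.

In round $t$, draw $\xi_t$ uniformly from $\{0,\dots,m-1\}$, independently of other rounds. In each cell of level $j$, open only lane $\xi_t\bmod m_j$. Edges of level $J$ are always open. In every cable of level $j$, the open edges of that level form a path of $\ell_j$ edges through all its junctions. Call this path the *spine* of the cable.

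**The network.** We use the following standard fact about expanders [15]. There are constants $\Delta_0,C_0$ such that, for every $k$, some graph on $k$ vertices has degrees at most $\Delta_0$, diameter $O(\log k)$, and
$$
\sum_i(x_i-\bar x)^2\le C_0\sum_{\{i,i'\}\in E}(x_i-x_{i'})^2\quad\text{for all }x,
$$
where $\bar x$ is the mean of $x$. All sizes are obtained by attaching at most two leaves to each vertex of a Margulis expander.

Replace each vertex $v$ by a block of $\pi(v)$ nodes carrying such an expander, with permanent links. Replace each edge of weight $w$ by $w$ links between the corresponding blocks, present exactly when the edge is open. Since $\pi(v)$ is at least the weighted degree of $v$, we can arrange that each node receives at most one such link.

Let $A$ and $B$ be the blocks of the two ends. There are at most $m\le M$ possible graphs, and their degrees are at most $\Delta=\Delta_0+1$. We have $|A|=|B|\ge N/3$. By (2.5),
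$$
N\le6U_0\le6(16\chi)^{J+1}=\chi^{O(\ln\ln\chi)}.
$$
The blocks $A$ and $B$ have diameter $O(\log N)\le\sqrt\chi$, so they are clusters. Theorem 2 now follows from the next two lemmas.

**Lemma 5.** *For small enough $c$ and large enough $\chi$, every possible graph is $\chi$-admissible with Metropolis weights.*

*Proof.* We use canonical paths, as in [16]. Each vertex $v\ne o$ is a junction, other than the left end, of exactly one cable. Starting at $v$, follow the spine of that cable to its left end. This is a junction of the parent cable, if there is one. Continue left along the parent's spine, and so on until $o$. The resulting open path $\gamma_v$ has at most $\ell_j$ edges of level $j$.

A spine edge of a cable of level $j$ lies on $\gamma_v$ only if $v$ belongs to that cable and is not its left end. These vertices have total mass at most $4U_j$. Indeed, the edges of the cable contribute at most $2U_j$. For $j\ge1$ the right end meets two further lane edges, each of weight $w_{j-1}=U_j$. For $j=0$ the right end has mass $2U_0$. By (2.5), the total mass is at most $64T_jw_j$.

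For a function $g$ on the vertices, let $\partial_eg$ be its difference along an edge $e$, and let $j(e)$ be the level of $e$. Cauchy–Schwarz and (2.4) give
$$
(g_v-g_o)^2\le2c\chi\sum_{e\in\gamma_v}\frac{(\partial_eg)^2}{T_{j(e)}}.
$$
Multiplying by $\pi(v)$ and summing, we obtain
$$
\sum_v\pi(v)(g_v-g_o)^2\le128\,c\chi\sum_{e\ \mathrm{open}}w_{j(e)}(\partial_eg)^2. \tag{2.6}
$$

Now let $x\in\mathbb R^N$, and let $g_v$ be its mean on block $v$. Let $Q$ be the sum of $(x_i-x_{i'})^2$ over the present links. Let $Z$ be the sum of the squared deviations of $x$ from its block means. The expanders give $Z\le C_0Q$. Each node has at most one link leaving its block, so the sum on the right of (2.6) is at most $3Q+3Z$. Therefore
$$
\|x-\bar x\mathbf 1\|^2\le\|x-g_o\mathbf 1\|^2
=Z+\sum_v\pi(v)(g_v-g_o)^2\le\big(C_0+384(1+C_0)c\chi\big)Q.
$$

The Metropolis matrix $W$ is symmetric, and its edge weights and diagonal entries are at least $1/(\Delta+1)$. Hence $x^\top(I-W)x\ge Q/(\Delta+1)$, and the least eigenvalue of $W$ is at least $-1+2/(\Delta+1)$.

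Take $c=1/(768(1+C_0)(\Delta+1))$. For large $\chi$, all eigenvalues of $W$ on $\mathbf 1^\perp$ then have modulus at most $1-1/\chi$. $\square$

**Lemma 6.** *With probability at least $1-1/\chi$, both $\tau(A,B)$ and $\tau(B,A)$ are at least $T_0$.*

*Proof.* The case $J=0$ is immediate, so let $J\ge1$. Call the sequence $(\xi_t)$ *bad* if, for some $j<J$, some residue modulo $m_j$ occurs at least $h$ times in a window of $T_{j+1}$ consecutive rounds starting in $\{1,\dots,T_0\}$. This has probability at most
$$
\sum_{j<J}m_jT_0\binom{T_{j+1}}h m_j^{-h}\le J\chi^2(e/8)^h\le\chi^32^{-h}\le\frac1\chi.
$$

Suppose the sequence is not bad. Project a journey between $A$ and $B$ onto the weighted graph and erase its loops. This gives a simple path whose edges are used in strictly increasing rounds, each while open. Define the *duration* of such a path as the number of rounds from its first edge to its last, inclusive.

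We claim that a path of this kind which joins the ends of a cable of level $j$ inside that cable, within rounds $1,\dots,T_0$, has duration at least $T_j$. For $j=J$ this holds because the path has $T_J$ edges.

For $j<J$ the path crosses the $s_j$ cells one after another. In each cell it either follows one whole lane or passes through a cable of level $j+1$ from end to end. In the first case the lane must open $h$ times, which takes more than $T_{j+1}$ rounds. In the second case induction gives at least $T_{j+1}$ rounds. The total is at least $s_jT_{j+1}=T_j$.

The case $j=0$ proves the lemma. $\square$

**Corollary 2.** *Let $\chi\ge\chi_0$ and $0<\varepsilon\le L\rho^2/384$. On the network of Theorem 2 there is a problem satisfying Assumptions 1 and 2, with $\alpha=1/3$, that has the following property. For every linear-span method, with probability at least $3/4$, all outputs produced within*
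$$
c_2\,\Phi\sqrt{L\rho^2/\varepsilon}
$$
*rounds, and all their averages, have error at least $2\varepsilon$. Here $c_2>0$ is absolute, and the network does not depend on $\varepsilon$.*

*Proof.* We split Nesterov's chain function [17] between the clusters, following [6, 18]. Let $d=\lfloor\sqrt{L\rho^2/(96\varepsilon)}\rfloor\ge2$, and let $D\subset\mathbb R^d$ be the ball of radius $\rho/2$ centred at $0$. For $x=(x_1,\dots,x_d)$, let $x_0$ denote the constant $\rho/(2\sqrt d)$. Put
$$
f_i(x)=\frac L4\sum_{k\ \mathrm{odd}}(x_k-x_{k-1})^2\quad(i\in A),\qquad
f_i(x)=\frac L4\sum_{k\ \mathrm{even}}(x_k-x_{k-1})^2\quad(i\in B),
$$
where $1\le k\le d$. Put $f_i=0$ elsewhere. These functions are convex and $L$-smooth, and $f$ vanishes at $x_0\mathbf 1\in D$. If $x_d=0$, Cauchy–Schwarz gives
$$
f(x)\ge\frac L{12}\cdot\frac{x_0^2}d=\frac{L\rho^2}{48d^2}\ge2\varepsilon.
$$

An LMO answer is a multiple of its query. A gradient call raises the index of the last nonzero coordinate in a memory by at most one. It can raise it to an odd value only in $A$, and to an even value only in $B$.

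Let $t_k$ be the number of completed rounds when coordinate $k$ first becomes nonzero in some memory. The node that first creates coordinate $k+1$ must have received coordinate $k$ along a journey from the other cluster. This journey lies within rounds $t_k+1,\dots,t_{k+1}$.

Call $t\ge0$ *exceptional* if some journey joins the clusters within rounds $t+1,\dots,t+T_0-1$. By Theorem 2, this has probability at most $1/\chi\le1/T_0$. For fixed $T$, Markov's inequality shows that with probability at least $3/4$ there are at most $4T/T_0$ exceptional values $t<T$.

The $t_k$ increase strictly, and $t_{k+1}-t_k\ge T_0$ unless $t_k$ is exceptional. On the event above, $t_d\le T$ therefore implies $d-1\le5T/T_0$. So for $T<(d-1)T_0/5$, every vector in every memory has $x_d=0$. Since $T_0\ge c_1\Phi$, the claim follows. $\square$

## 3. Examples

Two examples show that Theorem 1 needs both the randomness and the spectral gap of the individual graphs.

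**Deterministic order.** This is the rotating star of [7], with clusters added. Split $N=3\lfloor\chi/3\rfloor$ nodes into three equal sets: two permanent cliques $A,B$ and a set of relays. In each round add a spanning star, whose centre runs cyclically through the relays. If $\mathcal L$ is the Laplacian of the star, the matrix $I-\mathcal L/N$ shows that the graph is $\chi$-admissible.

Until a centre repeats, a journey that has left one cluster can occupy only relays that have been centres since it left. It can enter the other cluster only from the current centre. Every crossing therefore takes at least $N/3$ rounds.

The functions of Corollary 2 then require $\Omega(\chi\sqrt{L\rho^2/\varepsilon})$ rounds. Together with Corollary 1, this separates deterministic from independent sequences on the class of clustered problems.

**Contraction only in the mean.** Assumption 5 of [5] asks only that
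$$
\mathbb E\big\|(W^t-\tfrac1N\mathbf 1\mathbf 1^\top)x\big\|\le(1-1/\chi)\|x\|.
$$
Join two cliques of size $N/3\ge\chi$ by a path through the other $N/3$ nodes. In each round, with probability $1/\chi$, replace this graph by the complete graph.

With Metropolis weights the displayed condition holds, because the complete graph averages exactly. With probability at least $1/2$, no complete graph appears in the first $\lfloor\chi/2\rfloor$ rounds, and then no crossing occurs in those rounds. So this weaker condition gives no logarithmic gain.

## 4. Conclusion

For independent, identically distributed graphs with spectral gap at least $1/\chi$, the worst-case mean crossing time between two sets of a third of the nodes each has order $\min\{\sqrt{M\chi},\chi/\log\chi\}$. It starts at the fixed-graph value $\sqrt\chi$ and stops growing when $M$ reaches order $\chi/\log^2\chi$.

For clustered data this is also the optimal network factor of linear-span methods. On that class, the factor $\chi$ of [5] can be reduced by a logarithm, and in the worst case by no more. Theorem 1 controls only the first arrival in the target set, and we claim no improved upper bound when the relay nodes also hold data.
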